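# Constraint Qualifications by Way of a Shortest Vector

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Arrow and Uzawa [3] proved three theorems on maximizing a differentiable function of finitely many variables under finitely many differentiable inequality constraints (see also their paper with Hurwicz [2]). First, a weakened form of the Kuhn–Tucker Constraint Qualification [7] guarantees Lagrange multipliers (Theorem 1). Next, if the constraint set is convex and multipliers exist for every differentiable maximand, then the qualification holds (Theorem 2). Finally, the qualification holds if every constraint function that takes part in a nonnegative linear dependence among the effective gradients is convex (Theorem 3). We regard the last as the main theorem. This note proves all three at full strength, without quoting any separation theorem or theorem of the alternative.

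The proof of Theorem 3 in [3] invokes the Minkowski–Farkas Lemma for each effective constraint, adds the resulting directions, and passes to the linear span of the locally constrained directions. A complete proof on these lines must also establish that lemma. The shortest methods known to us are an induction on the number of inequalities (Bartl [4]), and a proof that finitely generated cones are closed, followed by a nearest-point argument (Kager [6]).

Here these steps are replaced by one construction: the required direction is the shortest vector in a certain polytope. There is no induction, no cone has to be proved closed, and one vector serves for all the constraints. The same construction, with the gradient of the maximand adjoined, yields Theorem 1.

The ingredients have a history. The Lemma of Section 2 is a form of Tucker's theorem [9], and the device of adjoining one vector is also Tucker's. Taking the shortest vector of a polytope is the classical way to prove Gordan's theorem. The closest earlier argument is that of von Stengel ([10], Theorem 6), who follows Adler [1] in reducing Tucker's theorem to Gordan's by eliminating variables. Our orthogonal projection is a geometric form of that elimination. Naiman and Scheinerman ([8], Section 2.2) similarly derive the Minkowski–Farkas Lemma from the case of pointed cones. Up to normalization, our vector is the maximum margin direction of Ji and Telgarsky ([5], Section 2). The differentiation along paths in Theorem 1, the linear maximand in Theorem 2, and the perturbation in Theorem 3 are kept from [3].

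What is offered is thus a shorter complete route to known results. The saving lies in Theorem 3, and in obtaining it and Theorem 1 from one construction. For Theorem 1 taken alone, a proof through [4] is of about the same length.

## 2. Definitions and a Preliminary Lemma

Let $g=(g^1,\dots,g^m)$ map $\mathbb R^n$ into $\mathbb R^m$, and let $C=\{x: g(x)\ge 0\}$. Fix a point $\bar x\in C$ at which $g$ is differentiable. Write $a_j$ for the gradient of $g^j$ at $\bar x$, and $E=\{j: g^j(\bar x)=0\}$ for the set of *effective* indices. Inner products are written by juxtaposition.

A vector $\xi$ is *attainable* if it is the right-hand derivative at $0$ of a continuous path $\psi:[0,\bar\theta]\to C$, where $\bar\theta>0$ and $\psi(0)=\bar x$. Let $K_1$ be the smallest closed convex cone containing the attainable vectors. The *locally constrained* directions form the cone

$$(1)\qquad K_2=\{\xi: a_j\xi\ge 0\ \text{ for all } j\in E\}.$$

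The Constraint Qualification of [3] is the inclusion

$$(\mathrm{CQ})\qquad K_2\subset K_1 .$$

If $v$ is a shortest vector in a convex set $Q$, then

$$(2)\qquad qv\ge |v|^2\quad\text{for all } q\in Q.$$

Indeed, on $0\le t\le 1$ the function $|v+t(q-v)|^2$ is least at $t=0$, so its derivative there, $2(q-v)v$, is nonnegative.

**Lemma.** *Let $S$ be a finite subset of $\mathbb R^n$, and let $D$ be the set of its nonnegative linear combinations. There is a vector $v$ such that, for each $a\in S$,*

$$(3)\qquad av=0\ \text{ if } -a\in D,\qquad av>0\ \text{ if } -a\notin D.$$

**Proof:** The set $W=D\cap(-D)$ is a linear subspace, and an element $a$ of $S$ lies in $W$ exactly when $-a\in D$. If $S\subset W$, take $v=0$. Otherwise let $P$ be the convex hull of $S\setminus W$.

The set $P$ does not meet $W$. For suppose that a convex combination $p=\sum\lambda_a a$ of $S\setminus W$ lies in $W$, and choose $b$ with $\lambda_b>0$. Then

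$$-\lambda_b b=-p+\sum_{a\ne b}\lambda_a a\in D,$$

contrary to $b\notin W$.

The orthogonal projection $Q$ of $P$ on $W^\perp$ is therefore a compact convex set that omits $0$. Let $v$ be its shortest vector. If $a\in W$, then $av=0$. If $a\in S\setminus W$ has projection $q$, then $av=qv\ge|v|^2>0$ by (2). Q.E.D.

## 3. The Constraint Qualification and Lagrange Multipliers

As in [3], call $g$ *Lagrange regular* at $\bar x$ if it has the following property. Whenever $\bar x$ maximizes a differentiable function $f$ on $C$, the gradient $c$ of $f$ at $\bar x$ satisfies

$$(4)\qquad c+\sum_{j=1}^m y_ja_j=0,\qquad y\,g(\bar x)=0,\qquad\text{for some } y\ge 0 .$$

The second equation says that $y_j=0$ for $j\notin E$.

**Theorem 1.** *If (CQ) holds at $\bar x$, then $g$ is Lagrange regular at $\bar x$.*

**Proof:** Let $\bar x$ maximize $f$ on $C$. If $\xi$ is attainable along $\psi$, then $f(\psi(\theta))\le f(\psi(0))$, so $c\xi\le 0$ by the chain rule. The half-space $\{\xi:c\xi\le0\}$ is a closed convex cone, so it contains $K_1$, and hence $K_2$.

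Apply the Lemma to $S=\{c\}\cup\{a_j: j\in E\}$. By (3), $v\in K_2$, so $cv\le 0$. By (3) again, $-c\in D$; that is,

$$-c=tc+\sum_{j\in E}u_ja_j,\qquad t\ge 0,\quad u_j\ge 0 .$$

Then (4) holds with $y_j=u_j/(1+t)$ for $j\in E$ and $y_j=0$ otherwise. Q.E.D.

**Theorem 2.** *If $C$ is convex and $g$ is Lagrange regular at $\bar x$, then (CQ) holds at $\bar x$.*

**Proof:** Let $\xi\in K_2$, and let $v$ be the shortest vector in the nonempty closed convex set $K_1-\xi$. This set contains $-\xi$, and it contains $v+\eta$ for every $\eta\in K_1$. By (2),

$$(5)\qquad -v\xi\ge|v|^2,\qquad v\eta\ge 0\ \text{ for all }\eta\in K_1 .$$

For $x\in C$, the segment from $\bar x$ to $x$ shows that $x-\bar x$ is attainable. By (5), therefore, $\bar x$ maximizes $f(x)=-vx$ on $C$. Now (4) gives $v=\sum_{j\in E}y_ja_j$ with $y\ge 0$, so $v\xi\ge 0$. With (5), this forces $v=0$, which means that $\xi\in K_1$. Q.E.D.

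## 4. A Convexity Condition for the Constraint Qualification

Define

$$(6)\qquad E'=\Big\{j\in E:\ \sum_{k\in E}u_ka_k=0\ \text{ for some } u\ge 0 \text{ with } u_j>0\Big\}.$$

**Theorem 3.** *If $g^j$ is convex for each $j\in E'$, then (CQ) holds at $\bar x$.*

**Proof:** Apply the Lemma to $S=\{a_j:j\in E\}$. For $j\in E$, the conditions $j\in E'$ and $-a_j\in D$ are equivalent. Thus $a_jv=0$ for $j\in E'$, and $a_jv>0$ for $j\in E\setminus E'$.

Given $\xi\in K_2$ and $\alpha>0$, put $\eta=\xi+\alpha v$. Each constraint holds at $\bar x+\theta\eta$ for all sufficiently small $\theta>0$:

- If $j\in E'$, convexity gives $g^j(\bar x+\theta\eta)\ge\theta\,a_j\eta\ge 0$.
- If $j\in E\setminus E'$, then $g^j(\bar x+\theta\eta)=\theta\,a_j\eta+o(\theta)$, and $a_j\eta>0$.
- If $j\notin E$, then $g^j(\bar x)>0$, and $g^j$ is continuous at $\bar x$.

Hence $\xi+\alpha v$ is attainable. Since $K_1$ is closed, letting $\alpha\to0$ gives $\xi\in K_1$. Q.E.D.

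The four corollaries of [3] may be stated together.

**Corollary.** *In each of the following cases, (CQ) holds and $g$ is Lagrange regular at $\bar x$.*

*(a) Every $g^j$ with $j\in E$ is convex.*

*(b) The gradients $a_j$, $j\in E$, are linearly independent.*

*(c) Some $x^*$ satisfies $g^j(x^*)>0$ for all $j\in E$, and each of these $g^j$ is either concave, or else continuous and quasi-concave with $a_j\neq0$.*

**Proof:** By Theorems 3 and 1, it suffices that $g^j$ be convex for $j\in E'$. This is assumed in (a), and in (b) the set $E'$ is empty.

In (c), let $j\in E$. If $g^j$ is concave, then $a_j(x^*-\bar x)\ge g^j(x^*)>0$. Otherwise choose $\varepsilon>0$ so that $g^j$ is positive at $x^*-\varepsilon a_j$. By quasi-concavity, $g^j\ge 0$ on the segment from $\bar x$ to that point. Differentiating at $\bar x$ gives $a_j(x^*-\bar x)\ge\varepsilon|a_j|^2>0$. Multiplying any relation in (6) by $x^*-\bar x$ now shows that $u=0$, so $E'$ is again empty. Q.E.D.

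**Remark:** The Lemma asks for no more than Theorem 3 itself contains. Given $S=\{a_1,\dots,a_m\}$, define constraints on $(x,s)\in\mathbb R^{n+1}$ by $g^j=a_jx$ if $-a_j\in D$, and $g^j=a_jx-s^2$ otherwise. At the origin, the constraints indexed by $E'$ are linear, and $(0,1)\in K_2$. By Theorem 3, $C$ cannot lie in the hyperplane $s=0$, and any $(v,s)\in C$ with $s\ne0$ gives a vector $v$ satisfying (3). Every proof of Theorem 3 therefore proves the Lemma as well.

## References

[1] Adler, I. "The Equivalence of Linear Programs and Zero-Sum Games." *International Journal of Game Theory* 42 (2013), 165–177.

[2] Arrow, K. J., L. Hurwicz, and H. Uzawa. "Constraint Qualifications in Maximization Problems." *Naval Research Logistics Quarterly* 8 (1961), 175–191.

[3] Arrow, K. J., and H. Uzawa. "Constraint Qualifications in Maximization Problems, II." Technical Report No. 84, Institute for Mathematical Studies in the Social Sciences, Stanford University, 1960.

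[4] Bartl, D. "A Very Short Algebraic Proof of the Farkas Lemma." *Mathematical Methods of Operations Research* 75 (2012), 101–104.

[5] Ji, Z., and M. Telgarsky. "Risk and Parameter Convergence of Logistic Regression." arXiv:1803.07300, 2018.

[6] Kager, W. "A Short Simple Proof of Closedness of Convex Cones and Farkas' Lemma." arXiv:2208.11678, 2022.

[7] Kuhn, H. W., and A. W. Tucker. "Nonlinear Programming." *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability.* University of California Press, 1951, 481–492.

[8] Naiman, D. Q., and E. R. Scheinerman. "Arbitrage and Geometry." arXiv:1709.07446, 2017.

[9] Tucker, A. W. "Dual Systems of Homogeneous Linear Relations." *Linear Inequalities and Related Systems*, Annals of Mathematics Studies 38. Princeton University Press, 1956, 3–18.

[10] von Stengel, B. "Zero-Sum Games and Linear Programming Duality." *Mathematics of Operations Research* 49 (2024), 1091–1108; arXiv:2205.11196.
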